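# Spherical Boltzmann machines with too few chains: a square-root barrier for persistent training

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium theory of the spherical Boltzmann machine (SBM) assumes that the persistent Markov chains used in training are infinitely fast. We ask how closely it can be approached by $B$ chains running at a large but finite rate $\nu$, in high dimension and with a fixed number $K$ of data points. The answer depends on the number $d\ge1$ of modes that condense at equilibrium. Without weight noise, we prove that the time-averaged excess loss per spin is at least of order $1/\nu$, and at least of order $1/\sqrt\nu$ if $B<d$. With weight noise, in the phase where $d>B$ eigenvalues are predicted to coalesce outside the bulk, the stationary root-mean-square error of the order parameters is at least of order $1/\sqrt\nu$. Both noiseless bounds are attained. For orthogonal patterns, weight decay $\gamma<1$ and $B$ dividing $K$, we determine the top $K$ stationary eigenvalues up to $O(1/\nu)$. They form $K/B$ clusters, placed on the scale $1/\sqrt\nu$ at the zeros of a Hermite polynomial.

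## 1 Introduction

Gradient training of an energy-based model requires averages under the current model. Persistent contrastive divergence (PCD) [3, 4] estimates them with a few Markov chains that keep running while the weights change. Its cost is set by the number $B$ of chains and by the rate $\nu$ at which they are updated.

Tulinski, Cocco, Monasson and Fernandez-de-Cossio-Diaz [1] study this algorithm in the SBM. They derive the equilibrium that training should reach as $\nu\to\infty$, in which the top $d$ eigenvalues of the weights coalesce. They also derive a dynamical mean-field theory (DMFT) for one chain at finite $\nu$. They leave open how fast the equilibrium is approached.

**Contributions.** We show that the rate depends on whether there are as many chains as condensed modes.

- Without weight noise, for all data in the condensed phase and large $\nu$, the excess loss is at least of order $1/\nu$. It is at least of order $1/\sqrt\nu$ when $B<d$ (Theorem 1).
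- At every finite learning temperature, in the condensed outlier phase with $d>B$, the square-root barrier holds for the stationary order parameters (Theorem 2).
- For orthogonal patterns, no weight noise, $\gamma<1$ and $B$ dividing $K$, we compute the stationary spectrum and loss (Theorem 3). This shows that both exponents in Theorem 1, and the threshold $B=d$, cannot be improved.

**Related works.** The closest works are [1] and its replica companion [2]. We use their model and take their equilibrium values as targets, but our proofs do not rely on their heuristic derivations. Valsecchi Oliva, Akyildiz and Duncan [5] prove an $O(1/\nu)$ weak error for noisy PCD in fixed dimension, under mixing assumptions. Theorem 1 shows that a dimension-free $O(1/\nu)$ bound on the loss per spin is false for noiseless PCD with $B<d$.

PCD is a self-repelling diffusion of the kind studied by Benaïm and Gauthier [6]. Their conserved quantity on the circle is the two-particle case of the function $H$ in App. D.

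Our example reduces to a forced Toda lattice. The Toda equations on Jacobi and banded matrices are known [7, 8], and forcing at the two ends is studied in [9]. Hermite zeros arise when tridiagonal random matrices freeze [10], and Spohn [11] relates those matrices to a Toda chain with linearly varying pressure.

Lemma 3 is an estimate of Bogachev–Röckner type [12], in the spirit of entropic bounds on currents [13]. We also use hypocoercive correctors [14] and a Freidlin–Wentzell comparison of entry and exit costs [15].

## 2 Spherical Boltzmann machines: Equilibrium and training with $B$ chains

We divide the samples of [1] by $\sqrt N$. The model then has density proportional to $\exp(\frac N2x^\top Wx)$ on the unit sphere of $\mathbb R^N$. The data are unit vectors $\xi_1,\dots,\xi_K$, and $C=\sum_k\xi_k\xi_k^\top$. In this section its top eigenvalues $c_1\ge\dots\ge c_K\ge0$ are fixed as $N$ grows.

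With $q=K/(2B)$, training follows

$$dW=\Big(\frac C2-q\sum_{b=1}^Bx_bx_b^\top-\frac\gamma2W\Big)dt+\frac{d\Omega}{\sqrt{\eta N}},\tag{1}$$

$$dx_b=\nu\Big(W-x_b^\top Wx_b-1+\frac1N\Big)x_b\,dt+\sqrt{\frac{2\nu}N}\,(I-x_bx_b^\top)\,dw_b.\tag{2}$$

The $w_b$ are independent Brownian motions. The symmetric matrix Brownian motion $\Omega$ is independent of them and has covariance $\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ per unit time. The case $B=1$ is the model of [1].

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $W$ and $\|\cdot\|$ for the Frobenius norm. The letters $a$ and $L$ denote small and large positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $N$ or $\nu$.

### 2.1 Noiseless training

Let $\eta=\infty$, the maximum-a-posteriori limit. Then $M=C/\gamma-W$ satisfies $\dot M=q\sum_bx_bx_b^\top-\frac\gamma2M$. The compact set of states

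$$\mathcal X=\{M\succeq0,\ \operatorname{tr}M\le K/\gamma\}$$

is invariant and attracts every trajectory. It contains the initialization $W=0$ and supports every stationary law.

The large-$N$ regularized loss per spin of [1] is

$$\ell(W)=\frac K2\phi(\lambda_1)-\frac12\operatorname{tr}CW+\frac\gamma4\|W\|^2,$$

where $\phi(\lambda)=\lambda-1-\ln\lambda$ for $\lambda\ge1$ and $\phi(\lambda)=0$ otherwise.

Assume $c_1>\gamma$, which is the condensed phase. Let $\lambda_*>1$ solve

$$\sum_k(c_k-\gamma\lambda_*)_+=Kh^2,\qquad h^2=1-1/\lambda_*.$$

The number of **condensed modes** is $d=\#\{k:c_k>\gamma\lambda_*\}$. Put $\Sigma=(C-\gamma\lambda_*)_+/K$ and $W_*=(C-K\Sigma)/\gamma$. Since $\operatorname{tr}\Sigma=h^2$ and $\Sigma W_*=\lambda_*\Sigma$, the excess loss $\Delta\ell=\ell(W)-\ell(W_*)$ equals

$$\Delta\ell=\frac K2\big[\phi(\lambda_1)-\phi(\lambda_*)-h^2(\lambda_1-\lambda_*)\big]+\frac K2\operatorname{tr}\Sigma(\lambda_1-W)+\frac\gamma4\|W-W_*\|^2.\tag{3}$$

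All three terms are nonnegative, the first by convexity of $\phi$. Thus $W_*$ is the minimizer, and its top $d$ eigenvalues equal $\lambda_*$.

**Theorem 1.** *Let $\eta=\infty$ and $c_1>\gamma$. There are $a,T_0,\nu_0>0$ such that the following holds for $\nu\ge\nu_0$ and $N\ge N_0(\nu)$. For every initial state in $\mathcal X$ and every $t\ge T_0\ln\nu$,*

$$\frac1{T_0}\int_t^{t+T_0}\mathbb E\,\Delta\ell(W_{t'})\,dt'\ \ge\ \begin{cases}a/\nu&\text{for every }B,\\ a/\sqrt\nu&\text{if }B<d.\end{cases}$$

The bound is uniform in $t$. It therefore covers both the stationary regime and the DMFT order of limits, in which $N\to\infty$ first. If $\gamma<c_K^2$, then $d=K$. Hence one-chain training on two or more linearly independent points always meets the square-root barrier at weak regularization.

The mechanism is a speed limit. The weights do work on a chain at a bounded rate, so its overlaps with the data move at speed $O(\sqrt\nu)$. Over times shorter than $1/\sqrt\nu$ the chains are nearly frozen, and they push down only $B$ directions. If $B<d$, another condensed direction rises at a speed of order one. The middle term of (3) is linear in the resulting splitting.

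### 2.2 Finite learning temperature

For $\eta<\infty$, consider the condensed outlier phase of [1], with $d$ coalesced modes. It is described by a number $g$ with

$$\gamma/c_d<g<\sqrt{\gamma\eta},\qquad\lambda_*=\frac1g+\frac g{\gamma\eta}.\tag{4}$$

Let $\Pi$ project on the top $d$ eigenvectors of $W$. Let $c_\Pi$ be the minimum of $v^\top Cv$ over unit vectors in the range of $\Pi$. The predictions of [1] are $\lambda_1=\dots=\lambda_d=\lambda_*$, a next eigenvalue $\lambda'<\lambda_*$, and $c_\Pi=c_d-g/\eta$. Define

$$\mathrm{Err}(W)=\sum_{k\le d}(\lambda_k-\lambda_*)^2+(\lambda_{d+1}-\lambda')^2+(c_\Pi-c_d+g/\eta)^2.$$

**Theorem 2.** *Let $0<\eta<\infty$ and $B<d$, and assume (4) and $\lambda'<\lambda_*$. There are $a>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\nu\ge1$, the stationary law of (1)–(2) satisfies*

$$\big(\mathbb E\,\mathrm{Err}(W)\big)^{1/2}\ge a/\sqrt\nu.$$

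## 3 Stationary spectrum for orthogonal patterns

For orthogonal patterns and $\gamma<1$, we have $d=K$, $\lambda_*=\gamma^{-1/2}$ and $h^2=1-\sqrt\gamma$. Let $z_1>\dots>z_m$ be the zeros of the Hermite polynomial $\mathrm{He}_m$, which is orthogonal for the weight $e^{-z^2/2}$.

**Theorem 3.** *Let $\eta=\infty$, $0<\gamma<1$ and $K=mB$ with $m$ an integer. Suppose that $\xi_k\cdot\xi_l\to0$ for $k\ne l$ as $N\to\infty$. Fix $\nu\ge\nu_0(K,B,\gamma)$, and for each $N$ take any stationary law of (1)–(2). With probability tending to one as $N\to\infty$,*

$$\lambda_k=\lambda_*+\frac{h\,z_{\lceil k/B\rceil}}{2\sqrt\nu}+O(1/\nu)\quad(1\le k\le K),\qquad\Delta\ell=\frac{Kh^3z_1}{4\sqrt\nu}+O(1/\nu).$$

Independent uniform patterns satisfy the hypothesis. The theorem also describes long-time averages from any initial state, since their limit points are stationary laws.

If $m\ge2$, then $z_1>0$ and the square-root bound of Theorem 1 is attained. If $m=1$, then $z_1=0$ and the $1/\nu$ bound is attained. To reach stationary excess loss $\varepsilon$ on $K\ge2$ orthogonal patterns, one chain thus needs $\nu\asymp\varepsilon^{-2}$, while $K$ chains need only $\nu\asymp\varepsilon^{-1}$.

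In the basis generated by applying the weights repeatedly to the chains, the weights are block tridiagonal. Sampling then acts as the Toda flow, the likelihood gradient as a constant force, and weight decay as friction. The resting configuration is the Jacobi matrix of the Hermite polynomials.

## 4 Conclusion, limitations, and broader impact

With fewer chains than condensed modes, the coalesced equilibrium of [1] cannot be approached faster than $1/\sqrt\nu$. In the example of Theorem 3, adding chains changes the exponent exactly when their number reaches the number of modes.

**Limitations.** Our constants depend on $K$, $B$ and the hyperparameters. The matching upper bounds are proved only in the setting of Theorem 3. In particular, we do not prove that $B\ge d$ gives loss $O(1/\nu)$ for all data. Theorem 3 takes $t\to\infty$ before $N\to\infty$ and gives no useful estimate of the time needed to reach stationarity. Theorem 2 does not cover the edge phases.

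**Broader impact.** The results are mathematical, and we foresee no direct societal risk.

## A Noiseless dynamics: a priori estimates

Here $\eta=\infty$, the state lies in $\mathcal X$, and $\nu$ is large. Let $P$ project on the range of $C$, and let $P_\perp=I-P$. Put

$$s_b=Px_b,\quad y_b=P_\perp x_b,\quad A=PWP,\quad\mu_b=1+x_b^\top Wx_b,\quad\Xi_b=\nu My_b,\quad\Gamma=\nu MP_\perp M.$$

### A.1 Large-$N$ calculus

Our observables depend on the chains through the $s_b$, the products $x_b\cdot x_{b'}$ with $b\ne b'$, and quadratic forms whose matrices have nuclear norm bounded in $N$. In particular, $|y_b|^2$ always means $1-|s_b|^2$. For fixed $\nu$, their Itô corrections are $O(1/N)$. Hence

$$df=(\mathcal Df+o_N(1))\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=\frac{2\nu}N|\nabla f|^2dt.$$

Here $\nabla$ is the gradient on the product of spheres, and $\mathcal D$ is the derivative along (1) and $\dot x_b=\nu(W-\mu_b)x_b$.

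For fixed $\nu$ and a fixed horizon, Doob's inequality gives $\sup|\mathcal M|\to0$ in probability, uniformly in the initial state. We use inequalities for $\mathcal Df$ in integrated form and with slack. They may therefore be treated as ordinary differential inequalities, on an event of probability $1-o_N(1)$.

### A.2 Regular states

Since $P_\perp W=-P_\perp M$,

$$\mathcal D\Xi_b=\nu\Big[q\sum_{b'}(y_{b'}\cdot y_b)x_{b'}-\mu_b\Xi_b-\Gamma x_b\Big]-\frac\gamma2\Xi_b,\qquad\dot\Gamma=q\sum_b(x_b\Xi_b^\top+\Xi_bx_b^\top)-\gamma\Gamma.\tag{5}$$

We define a finite list of observables $f$. Each estimate below assumes that the preceding observables are at most $1$. The constants $L_i$ are chosen large, in order.

1. $f=-2x_b^\top Wx_b$. Since $|Wx_b|^2\ge(x_b^\top Wx_b)^2$, we have $\mathcal Df\le-2\nu f+L$. The condition $f\le1$ means $\mu_b\ge\frac12$.
2. $f=J_0/L_1$, where $J_0=\frac1{2\nu}\sum_b|\Xi_b|^2+\frac1{4q}\|\Gamma\|^2$. The terms $\Xi_b^\top\Gamma x_b$ from (5) cancel, so $\mathcal DJ_0\le L-aJ_0$.
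3. $f=|\Xi_b|^2/L_2$. By (5), $\mathcal D|\Xi_b|^2\le\nu(L-\frac12|\Xi_b|^2)$.
4. $f=\operatorname{tr}\Gamma/L_3$. By (5), $\mathcal D\operatorname{tr}\Gamma\le L-\gamma\operatorname{tr}\Gamma$.
5. $f=2-L_4|y_b|^2$. Here $\mathcal D|y_b|^2=2\nu(1-\mu_b|y_b|^2)-2x_b\cdot\Xi_b$, and $\mu_b\le1+K/\gamma$.
6. $f=\nu(y_b\cdot y_{b'})^2$ for $b\ne b'$. Here $\mathcal D(y_b\cdot y_{b'})=-\nu(\mu_b+\mu_{b'})\,y_b\cdot y_{b'}+O(1)$.

Call a state **regular** if all these observables are at most $1$. At a regular state,

$$|\Xi_b|+\operatorname{tr}\Gamma\le L,\quad\|MP_\perp\|^2\le L/\nu,\quad|y_b|^2\ge a,\quad|y_b\cdot y_{b'}|\le\nu^{-1/2}\ \ (b\ne b').\tag{6}$$

**Lemma 1.** *(a) From any state in $\mathcal X$, with probability $1-o_N(1)$, all the $f$ are at most $2/3$ from time $L\ln\nu$ up to any fixed horizon.*

*(b) At a regular state, $|\nabla f|^2\le L\nu$, and $f\ge\frac12$ implies $\mathcal Df\le-a(1+|\nabla f|^2)$.*

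*Proof.* In each item, $f\ge\frac12$ implies $\mathcal Df\le-af$. Initially $f\le\nu^L$, so (a) follows by going down the list.

By (6), the gradients are $O(1)$, except in items 3 and 6, where they are $O(\sqrt\nu)$. In those two items, $f\ge\frac12$ gives $\mathcal Df\le-a\nu$. This proves (b). ∎

### A.3 A speed limit

At a regular state,

$$\mathcal Ds_b=\nu(A-\mu_b)s_b-P\Xi_b,\qquad\mu_b=1+s_b^\top As_b+O(1/\nu).\tag{7}$$

In App. D we add a **control** $(I-x_bx_b^\top)u_b\,dt$ to (2), with $u_b$ in the range of $P$. It adds $(I-s_bs_b^\top)u_b$ to $\mathcal Ds_b$. By (6), any desired addition can be produced by a control of comparable size.

Controls of size $O(1)$ do not affect Lemma 1(a). They change the drifts in items 1 and 5 by $O(1)$, and in the other items they amount to changing $\mu_b$ by $O(1/\nu)$.

**Lemma 2.** *On an interval of length $T$ during which the state is regular,*

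$$\int|\mathcal Ds_b|^2dt\le L\nu(1+T)+L\int|u_b|^2dt.$$

*Proof.* Drop the index $b$. The function $\Phi=s^\top As+\ln(1-|s|^2)$ is bounded on regular states. Its gradient in $s$ is $2v$, where $v=As-s/(1-|s|^2)$. By (7),

$$\mathcal Ds=\nu(I-ss^\top)v+O(1+|u|).$$

Since $I-ss^\top\succeq aI$ and $\dot A=O(1)$, we get $\mathcal D\Phi\ge a\nu|v|^2-L(1+|u|^2/\nu)$. Integrate this, and insert the resulting bound on $\int|v|^2$ in the formula for $\mathcal Ds$. ∎

## B Proof of Theorem 1

By the Markov property and Lemma 1, the state is regular throughout $[t-1,t+T_0]$ with probability $1-o_N(1)$, uniformly in $t$ and in the initial state.

**The bound $a/\nu$.** By (3), $\Delta\ell\ge\frac\gamma4\|P_\perp MP_\perp\|^2$. At time $t'$,

$$P_\perp MP_\perp\succeq qe^{-\gamma/2}\int_{t'-1}^{t'}y_1(r)y_1(r)^\top dr.$$

The Frobenius norm is monotone on positive semidefinite matrices, so

$$\mathbb E\Delta\ell\ge a\iint\mathbb E\big(y_1(r)\cdot y_1(r')\big)^2dr\,dr'.$$

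The drift in (2) is $O(\nu)$. Hence $\mathbb E\,y_1(r)\cdot y_1(r')\ge a-L\nu|r-r'|$. The integrand is therefore bounded below on a strip of width of order $1/\nu$, which proves the claim.

**The bound $a/\sqrt\nu$.** Let $P_d$ project on the range of $\Sigma$, and let $p>0$ be the least nonzero eigenvalue of $K\Sigma/2$. View $V=P_d(W-\lambda_*)P_d$ as a $d\times d$ matrix. Its spread $\operatorname{spr}V=\lambda_{\max}(V)-\lambda_{\min}(V)$ is a seminorm. Since $\lambda_1-\lambda_*-V\succeq0$, Eq. (3) gives

$$\Delta\ell\ge p\operatorname{spr}V+\frac\gamma4\|V\|^2.\tag{8}$$

By (1),

$$\dot V=\frac K2\Sigma-q\sum_bP_ds_bs_b^\top P_d-\frac\gamma2V.$$

As $B<d$, some unit vector in the range of $P_d$ is orthogonal to every $s_b$. Thus $\lambda_{\max}(\dot V)\ge p-\frac\gamma2\|V\|$, and

$$\operatorname{spr}\dot V\ge p-\frac\gamma2\|V\|-\frac1d\operatorname{tr}\dot V.$$

Let $\langle\cdot\rangle$ denote expectation combined with the time average over $t'\in[t,t+T_0-1]$. Since $V$ is bounded, $\langle\operatorname{tr}\dot V\rangle=O(1/T_0)$. Fix $T_0$ large. If $\langle\|V\|\rangle\ge p/(2\gamma)$, then (8) already proves the theorem. Otherwise $\langle\operatorname{spr}\dot V\rangle\ge p/2$.

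Lemma 2 gives $\langle\|\dot V_{t'+r}-\dot V_{t'}\|\rangle\le Lr\sqrt\nu+o_N(1)$ for $r\le1$. Hence, for $\tau\le1$,

$$\langle\operatorname{spr}V_{t'+\tau}+\operatorname{spr}V_{t'}\rangle\ge\langle\operatorname{spr}(V_{t'+\tau}-V_{t'})\rangle\ge\frac{p\tau}2-L\tau^2\sqrt\nu-o_N(1).$$

Take $\tau$ to be a small constant times $\nu^{-1/2}$, and apply (8). ∎

## C Proof of Theorem 2

Write the generator as $\mathcal G_x+\mathcal G_W$, according to the variables on which it acts. It is elliptic and confining, so the stationary law $\pi$ exists and has a smooth positive density.

### C.1 An entropic speed limit

**Lemma 3.** *If $\psi$ is smooth, $\nabla_x\psi$ is bounded and $\mathcal G_x\psi$ is integrable, then*

$$|\mathbb E\,\mathcal G_x\psi|^2\le\frac{\nu(K\eta+B)^2}{16\eta}\,\mathbb E|\nabla_x\psi|^2.$$

*Proof.* Consider the probability measure

$$\pi_0\propto\exp\Big(\frac N2\sum_bx_b^\top Wx_b+\frac{N\eta}2\operatorname{tr}CW-\frac{N\gamma\eta}4\|W\|^2\Big).$$

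Let $\mathcal G_0$ be the generator reversible for $\pi_0$ with the same noise as (1)–(2). Then $\mathcal G_x+\mathcal G_W=\mathcal G_0+\Delta\cdot\nabla_W$, where

$$\Delta=-\Big(q+\frac1{2\eta}\Big)\sum_bx_bx_b^\top,\qquad\|\Delta\|\le\frac{K\eta+B}{2\eta}.$$

With $\varrho=d\pi/d\pi_0$, stationarity says that for compactly supported Lipschitz $f$,

$$\mathbb E\Big[\frac\nu N\nabla_x\ln\varrho\cdot\nabla_xf+\frac1{\eta N}\nabla_W\ln\varrho\cdot\nabla_Wf\Big]=\mathbb E[\Delta\cdot\nabla_Wf].$$

Take $f=\chi(W)\,l_k(\varrho)$. Here $\chi$ is a smooth cutoff to a large ball, and $l_k(\varrho)$ is $\ln(\varrho/k)$ clipped to $[-2\ln k,0]$.

The terms containing $\nabla\chi$ vanish as the ball grows. On the right this is immediate. On the left the term equals $-\int\bar l_k(\varrho)\,\mathcal G_0\chi\,d\pi_0$, where the primitive $\bar l_k$ of $l_k$ is bounded.

Apply Young's inequality to the remaining term on the right, let the ball grow, and then let $k\to\infty$. This gives

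$$\frac\nu N\mathbb E|\nabla_x\ln\varrho|^2\le\frac{\eta N}4\sup\|\Delta\|^2.$$

Finally, $\mathbb E\,\mathcal G_x\psi=-\frac\nu N\mathbb E[\nabla_x\ln\varrho\cdot\nabla_x\psi]$, and Cauchy–Schwarz concludes. ∎

### C.2 The test function

Integrating (1) in stationarity, as in [1], gives $W=W_0+C/\gamma-M$. Here $W_0$ is a Gaussian orthogonal ensemble matrix with edge $2\sigma=2/\sqrt{\gamma\eta}$, while $M\succeq0$ and $\operatorname{tr}M=K/\gamma$. Two facts follow, both uniformly in $\nu$.

- The difference $W-W_0$ has bounded nuclear norm, so the empirical spectrum of $W$ converges to the semicircle law. By (4), $\lambda_*>2\sigma$ and the Stieltjes transform of that law at $\lambda_*$ is $g$.
- We have $\lambda_{K+1}(W)\le\lambda_1(W_0)$.

Choose a smooth function $\varphi$, compactly supported in $(\max\{2\sigma,\lambda'\},\infty)$, with $\varphi(\lambda)=\lambda-\lambda_*$ near $\lambda_*$. Set

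$$Y=\frac C2-q\sum_bx_bx_b^\top+\Big(\frac g\eta-\frac{\gamma\lambda_*}2\Big)I,\qquad\psi=\operatorname{tr}[Y\varphi(W)].$$

Then $|\nabla_x\psi|^2\le L\|\varphi(W)\|_{\rm op}^2\le L\,\mathrm{Err}$. Since $\mathbb E\,\mathcal G_W\psi=-\mathbb E\,\mathcal G_x\psi$, Lemma 3 yields

$$(\mathbb E\,\mathcal G_W\psi)^2\le L\nu\,\mathbb E\,\mathrm{Err}.\tag{9}$$

Let $Y_W$ be the drift in (1). In an eigenbasis of $W$, Itô's formula reads

$$(\mathcal G_W\varphi(W))_{ij}=\varphi[\lambda_i,\lambda_j](Y_W)_{ij}+\frac{\delta_{ij}}{\eta N}\sum_k(1+\delta_{ik})\varphi[\lambda_i,\lambda_i,\lambda_k],\tag{10}$$

where the brackets are divided differences.

The nuclear norm of (10) is at most $L(1+\|W\|_{\rm op})$ times the number of eigenvalues in the support of $\varphi$. Outside an exponentially unlikely event, this number is at most $K$ and $\|W\|_{\rm op}\le L$. Thus $|\mathcal G_W\psi|\le L$, apart from an event contributing $o_N(1)$ to the expectation.

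Now suppose in addition that $\mathrm{Err}\le\varepsilon^2$, for a small fixed $\varepsilon$. The first divided differences are $1$ within the top $d$ eigenvalues and $0$ within the others. Between the two groups they are $O(\varepsilon)$.

For $i\le d<k$ we have $\varphi[\lambda_i,\lambda_i,\lambda_k]=(\lambda_*-\lambda_k)^{-1}+O(\varepsilon)$, and for $k\le d<i$ the second divided difference is $O(\varepsilon)$. All the other second divided differences vanish. Therefore, outside an event of probability $o_N(1)$,

$$\mathcal G_W\varphi(W)=\Pi Y\Pi+O(\varepsilon)\ \text{ in nuclear norm},\qquad\mathcal G_W\psi=\|\Pi Y\Pi\|^2+O(\varepsilon).$$

Since $B<d$, there is a unit vector $v$ in the range of $\Pi$ that is orthogonal to all the chains. By (4),

$$v^\top Yv\ge\frac12\Big(c_d-\frac g\eta-\varepsilon\Big)+\frac g\eta-\frac{\gamma\lambda_*}2=\frac12\Big(c_d-\frac\gamma g-\varepsilon\Big).$$

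This is bounded below when $\varepsilon$ is small. Fixing such an $\varepsilon$ and using Markov's inequality, we get

$$\mathbb E\,\mathcal G_W\psi\ge a-L\,\mathbb E\,\mathrm{Err}-o_N(1).$$

For large $N$, either $\mathbb E\,\mathrm{Err}$ is bounded below by a constant, or $\mathbb E\,\mathcal G_W\psi\ge a/2$. In the second case, (9) gives $\mathbb E\,\mathrm{Err}\ge a/\nu$. ∎

## D Proof of Theorem 3

We use the notation of App. A. Since $C=P+o_N(1)$, replacing $C$ by $P$ changes all drifts, and the loss, by $o_N(1)$. Note that $q=m/2$.

Identify the range of $P$ with $\mathbb R^K$, and put

$$V=A-\lambda_*I,\quad U=\sqrt\nu\,V,\quad S=(s_1,\dots,s_B),\quad\rho_b=|s_b|^2-h^2,\quad\delta^2=\|V\|^2+|\rho|^2+\frac1\nu.$$

Let $\theta=q\gamma^{3/2}$, and let $Z$ be the matrix with columns $\zeta_b=P\Xi_b-\theta s_b$. At regular states, (1) and (7) become

$$\mathcal DU=\sqrt\nu\Big(\frac{h^2}2I-qSS^\top\Big)-\frac\gamma2U,\qquad\mathcal DS=\sqrt\nu\,(US-S\alpha_0)-Z,\tag{11}$$

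where $\alpha_0$ is diagonal with entries

$$(\alpha_0)_{bb}=\sqrt\nu\,\lambda_*\rho_b+s_b^\top Us_b+O(\nu^{-1/2}).\tag{12}$$

Let $\mathcal D_0$ denote the derivative along (11) with $Z$ deleted.

### D.1 The Toda lattice and its Lyapunov function

Let $D=\det[S,US,\dots,U^{m-1}S]$, and suppose $D\ne0$. Block Gram–Schmidt gives an orthogonal matrix $O$ for which $X=O^\top UO$ is block tridiagonal. Denote its $B\times B$ diagonal blocks by $\alpha_1,\dots,\alpha_m$ and its subdiagonal blocks by $\beta_1,\dots,\beta_{m-1}$. Only the first block of $O^\top S$ is nonzero, and we write it as $2\beta_0/\sqrt m$. Set $\beta_m=0$. Then

$$|D|=\text{const}\cdot\prod_{j=0}^{m-1}|\det\beta_j|^{m-j}.$$

The functions used below are unchanged by rotations within blocks, so we may compute in any frame of this form. Let $X_-$ be the antisymmetric matrix whose lower blocks are $\beta_1,\dots,\beta_{m-1}$, and move the frame by $\dot O=\sqrt\nu\,OX_-$. This preserves the form, because $[X,X_-]$ is block tridiagonal and $X-X_-$ is block upper triangular. We obtain

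$$\mathcal D_0\alpha_j=\sqrt\nu\,F_j-\frac\gamma2\alpha_j,\qquad F_j=2\beta_j^\top\beta_j-2\beta_{j-1}\beta_{j-1}^\top+\frac{h^2}2I\qquad(1\le j\le m),$$

$$\mathcal D_0\beta_j=\sqrt\nu\,(\alpha_{j+1}\beta_j-\beta_j\alpha_j)-\frac\gamma2\beta_j\mathbf 1_{j\ge1}\qquad(0\le j<m).\tag{13}$$

Define

$$H=\frac{\|U\|^2}K-\frac{h^2}K\ln|D|-\frac{1-h^2}{2B}\sum_b\ln(1-|s_b|^2)+\text{const},$$

with the constant chosen so that $\min H=0$. Write $\|\alpha\|^2=\sum_{j\ge1}\|\alpha_j\|^2$ and $\Delta_j=\beta_j^\top\beta_j-\frac{h^2(m-j)}4I$.

In block variables, $H$ is $\|\alpha\|^2/K$ plus a sum of strictly convex functions of the matrices $\beta_j^\top\beta_j$. Each has a nondegenerate minimum at $\Delta_j=0$. For $j=0$ this means $S^\top S=h^2I$. Hence the sublevel sets of $H$ are compact, and on each of them

$$H\asymp\|\alpha\|^2+\sum_j\|\Delta_j\|^2.\tag{14}$$

From (13),

$$\mathcal D_0\ln|D|=\sqrt\nu\,(\operatorname{tr}U-m\operatorname{tr}\alpha_0)-\frac{\gamma K(m-1)}4.$$

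Combining this with (11), the terms in $\operatorname{tr}U$ cancel:

$$\mathcal D_0H=\frac{\sqrt\nu}B\sum_b\frac{\rho_b\,\big(s_b^\top Us_b-(\alpha_0)_{bb}\big)}{1-|s_b|^2}-\frac\gamma K\|U\|^2+\frac{\gamma h^2(m-1)}4.\tag{15}$$

By (12) and (6), the first term is at most $-a\nu|\rho|^2+L/\nu$. In particular,

$$\mathcal D_0H\le-a\nu\delta^2+L.\tag{16}$$

To obtain strict decay, we add two correctors. With $n=1+\sum_{j\ge0}\|\beta_j\|^2$, let

$$\Psi_1=\sum_{j\ge1}(m-j)\operatorname{tr}\alpha_j,\qquad\Psi_2=\frac1n\sum_{j\ge1}\operatorname{tr}(\alpha_jF_j).$$

Both are $O(\|\alpha\|)$. Summation by parts in (13) gives

$$\nu^{-1/2}\mathcal D_0\Psi_1=2\sum_{j\ge1}\|\beta_j\|^2-\frac{h^2K(m-1)}4+O\big(|\rho|+\nu^{-1/2}\|\alpha\|\big).$$

After multiplication by $\gamma/K$, this cancels the constant and the off-diagonal part of $\|U\|^2$ in (15).

The matrices $F_j/n$ are bounded, and their $\mathcal D_0$-derivatives are $O(\sqrt\nu\,(\|\alpha\|+\|\alpha_0\|)+1)$. By (12), $\|\alpha_0\|\le L(\sqrt\nu\,|\rho|+\|\alpha_1\|+\nu^{-1/2})$. Writing $\|F\|^2=\sum_j\|F_j\|^2$, we get

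$$\nu^{-1/2}\mathcal D_0\Psi_2\ge\frac{\|F\|^2}n-L\Big(\|\alpha\|^2+\nu|\rho|^2+\frac1\nu\Big).$$

For a small constant $a_0$, set $\widetilde H=H+\nu^{-1/2}(\frac\gamma K\Psi_1-a_0\Psi_2)$. Then $|\widetilde H-H|\le L\sqrt{H/\nu}$, and

$$\mathcal D_0\widetilde H\le-a\mathcal I+\frac L\nu,\qquad\mathcal I=\nu|\rho|^2+\|\alpha\|^2+\frac{\|F\|^2}n\ge a\min\{H,1\}.\tag{17}$$

To check the last inequality, note that $\beta_j\beta_j^\top$ and $\beta_j^\top\beta_j$ have the same spectrum. Thus $\|\Delta_{j-1}\|\le\|\Delta_j\|+\|F_j\|/2$, with $\Delta_m=0$. This gives $\|\Delta_j\|\le L\|F\|$ and $n\le L(1+\|F\|)$, and (14) applies.

### D.2 Feedback from the bulk

Set $\widehat\Gamma=P\Gamma P-(\theta h^2/\gamma)I+2\theta V$. The value of $\theta$ was chosen so that $q/\lambda_*=\theta(\lambda_*+h^2/\gamma)$. At regular states,

$$\mu_b=\lambda_*+O(\delta),\quad|y_b|^2=1/\lambda_*+O(\delta),\quad\mathcal Ds_b=O(\nu\delta),\quad\Gamma y_b=MP_\perp\Xi_b=O(\nu^{-1/2}).$$

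Projecting (5) and using (6) and (11) therefore gives

$$\mathcal D\zeta_b=\nu\big[-\mu_b\zeta_b-\widehat\Gamma s_b+O(\delta)\big],\qquad\mathcal D\widehat\Gamma=q(SZ^\top+ZS^\top)-\gamma\widehat\Gamma+\gamma\theta V.$$

In the derivative of $J=\frac1{2\nu}\|Z\|^2+\frac1{4q}\|\widehat\Gamma\|^2$, the cross terms cancel again. Hence

$$\mathcal DJ\le-a(J+\|Z\|^2)+L\delta^2.\tag{18}$$

This remains true under controls of size $O(1)$.

Let $\mathcal L=\widetilde H+\Lambda J$, with $\mathcal L=\infty$ where $H$ is infinite. On $\{H\le3\}$, smoothness and nonnegativity of $H$ give $|\nabla_S\widetilde H|\le L(\sqrt H+\nu^{-1/2})$. On this set we also have $\delta^2\le L(1+\mathcal I)/\nu$.

Choose $\Lambda$ large enough that (17) and (18) absorb the term $\nabla_S\widetilde H\cdot Z$, and then take $\nu$ large. At regular states with $\mathcal L\le2$, we obtain

$$\mathcal D\mathcal L\le-a\mathcal L+L/\nu,\qquad|\nabla\mathcal L|\le L.\tag{19}$$

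### D.3 Reaching the attractor at small cost

The estimate (19) is local. To rule out other long-lived states, we show that a weak control reaches its domain from anywhere. From now on, $\mathcal L$ is added to the list of observables $f$. The word "regular" keeps its original meaning.

**Lemma 4.** *For each $\varepsilon>0$ and all large $\nu$, there is a time $T$ with the following property. For large $N$ and any initial state in $\mathcal X$, some adapted control of cost $\int_0^T\sum_b|u_b|^2dt\le\varepsilon$ makes every $f$ at most $3/4$ at time $T$, with probability at least $1/2$.*

*Proof.* Here $o(1)$ refers to $\nu\to\infty$, taken after $N\to\infty$. First wait a time $L\ln\nu$ and apply Lemma 1. We then use two operations.

*Cancellation.* Add $Z$ to $\mathcal DS$. The control has size $O(\|Z\|)=O(1)$, and functions of $(S,U)$ now evolve by $\mathcal D_0$.

*Reset.* We claim that a control of size $O(\nu)$, applied for a time $\nu^{-3}$, achieves $|D|\ge\nu^{-L}$. Its cost is $O(1/\nu)$.

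Fix a smooth $K\times B$ matrix function $\varphi$ on $[0,1]$ such that $\varphi(0)=0$, $\int\varphi=0$, and $D$ is nonzero at the pair $(\varphi(1),\int\varphi\varphi^\top)$. Such a function exists. Indeed, $\int\varphi\varphi^\top$ can be any positive definite matrix, and $\varphi(1)$ can be prescribed by a mean-zero change that is arbitrarily small in $L^2$.

Let $e(r)=\exp(-\gamma\nu^{-3}(1-r)/2)$. For $v\in[0,1]$, a control of size $O(\nu)$ makes $S$ follow the path

$$S(\nu^{-3}r)=S(0)+\nu^{-2}v\,\varphi(r)/e(r),\qquad0\le r\le1.$$

Integrate the equation for $V$. The terms linear in $v$ vanish because $\int\varphi=0$, so the final value is

$$V^{(0)}-q\nu^{-7}v^2\int\varphi\varphi^\top/e,$$

with $V^{(0)}$ independent of $v$. The final value of $D$ is thus a polynomial in $v$ of degree $Km$. Its leading coefficient has modulus at least $\nu^{-L}$. By Lagrange interpolation, $|D|\ge\nu^{-L}$ at one of $Km+1$ equally spaced values of $v$. This proves the claim.

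A reset changes $J$ and each observable of App. A by $O(\nu^{-3/2})$. We will use $O(\nu^{2/3}\ln\nu)$ resets, so their total effect is $o(1)$ and regularity is preserved. We also have

$$H\ge\frac\nu K\|V\|^2-L\ln\nu\ \text{ always},\qquad H\le\frac\nu K\|V\|^2+L\ln\nu\ \text{ after a reset}.\tag{20}$$

*Stage 1: make $V$ and $J$ small.* For a total time $T_1\sim\ln\nu$, repeat the following on windows of length $\tau=\nu^{-2/3}$. Reset, cancel for a time $\tau_1=\nu^{-5/6}$, and apply no control for the rest of the window. The total cost is $O(\nu^{-1/6}\ln\nu)$.

Let $Q=\frac d{dt}\|V\|^2+a_1\delta^2$, with $a_1$ a small constant. This is a Lipschitz function of $(S,V)$, uniformly in $\nu$. By (16) and (20), its average over each cancellation period is at most

$$\frac{L\ln\nu}{\nu\tau_1}=L\nu^{-1/6}\ln\nu.$$

Its oscillation over a window is at most $L\tau+L\int_{\rm window}\|\mathcal DS\|\,dt$. Summing over windows and applying Lemma 2 gives

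$$\int_0^{T_1}Q_+\,dt\le L\nu^{-1/6}\ln^2\nu+L\tau\sqrt\nu\,T_1=o(1).$$

By (18), for a small constant $a_2$ and apart from the effect of the resets,

$$\mathcal D(\|V\|^2+a_2J)\le-a(\|V\|^2+a_2J)+Q_+.$$

Hence $\|V\|^2+J=o(1)$ at the end of this stage.

*Stage 2: lower $H$.* Reset once more. By (20), $H\le\varepsilon_\nu\nu$ for some deterministic $\varepsilon_\nu\to0$, which we may take to be at least $\nu^{-1/2}$. Now cancel for a time $T_2=L\varepsilon_\nu\nu$. By (17), at the end of this time $\widetilde H\le1/4$.

By (16), $\int\delta^2dt\le L(\varepsilon_\nu\nu+T_2)/\nu=o(1)$. Then (18) gives

$$\sup J+\int\|Z\|^2dt=o(1).$$

The cost of this stage is therefore $o(1)$, and at its end $\mathcal L\le1/2$.

During every cancellation, (16) keeps $H\le L\nu$. So $|D|$ is bounded below independently of $N$, and App. A.1 applies to $H$. All the estimates thus hold with probability $1-o_N(1)$. To make the cost bound deterministic, switch off the control if regularity fails or the cost reaches $\varepsilon$. ∎

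### D.4 The stationary law

Let $\pi$ be stationary and let $\mathcal G$ be the generator. Put

$$R=a_3N/\nu,\qquad\Theta=\sum_fe^{R(f-1)},$$

where $a_3$ is a small constant. On $\{\Theta<1\}$, every $f$ is below $1$. We have

$$\mathcal Ge^{Rf}=Re^{Rf}\big(\mathcal Gf+a_3|\nabla f|^2\big).$$

On $\{\Theta<1\}$ this is nonpositive when $f\ge\frac12$, by Lemma 1(b) and (19). Thus $\mathcal G\Theta\le L_\nu Re^{-R/2}$ on that set, where $L_\nu$ may depend on $\nu$.

The function $\chi=1-(1-\Theta)_+^3$ is a concave nondecreasing function of $\Theta$, and is constant on $\{\Theta\ge1\}$. Therefore, from every state,

$$\mathbb E\chi_T-\chi_0\le3TL_\nu Re^{-R/2}.\tag{21}$$

By Girsanov's theorem, the controlled law in Lemma 4 has relative entropy at most $\varepsilon N/(4\nu)$ with respect to the uncontrolled law. An event of controlled probability at least $1/2$ therefore has uncontrolled probability at least $\frac14e^{-\varepsilon N/(2\nu)}$. Take $\varepsilon=a_3/2$.

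On the event of Lemma 4, $\chi_T\le1/2$ for large $N$. So from states with $\Theta\ge1$,

$$\mathbb E\chi_T-\chi_0\le-\tfrac18e^{-R/4}.\tag{22}$$

The $\pi$-average of $\mathbb E\chi_T-\chi_0$ is zero. Comparing (21) and (22) gives

$$\pi(\Theta\ge1)\le24\,TL_\nu Re^{-R/4}\longrightarrow0.$$

With probability tending to one, the state is thus regular and $\mathcal L<1$.

Next take a smooth function $\chi_1$ whose derivative is positive on $(L'/\nu,2)$ and zero elsewhere, with $L'$ a large constant. The identity $\mathbb E_\pi\mathcal G\chi_1(\mathcal L)=0$ and (19) give $\mathbb E_\pi\chi_1'(\mathcal L)\to0$. Hence $\mathcal L\le2L'/\nu$, and so $H=O(1/\nu)$, with probability tending to one.

By (14), $\alpha_j=O(\nu^{-1/2})$ for $j\ge1$, and each $\beta_j$ is within $O(\nu^{-1/2})$ of $\frac h2\sqrt{m-j}$ times an orthogonal matrix. Rotate the blocks to remove these orthogonal factors. Then $U$ is, up to $O(\nu^{-1/2})$, equal to $h/2$ times $B$ copies of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{m-1},\dots,1$.

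The characteristic polynomial of that matrix is $\mathrm{He}_m$, by the recurrence $\mathrm{He}_{j+1}=z\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$. This gives the stated formula for the eigenvalues of $A$.

By (6), $\|PWP_\perp\|^2=O(1/\nu)$. Also $P_\perp WP_\perp\preceq0$, while $A\succeq\frac12I$. Taking a Schur complement, the top $K$ eigenvalues of $W$ differ from those of $A$ by $O(1/\nu)$.

Finally, $\|W-W_*\|^2\le\|V\|^2+2\|MP_\perp\|^2=O(1/\nu)$ and $\operatorname{tr}V=O(1/\nu)$. Inserting $\Sigma=h^2P/K$ in (3) gives

$$\Delta\ell=\frac{Kh^2}2(\lambda_1-\lambda_*)+O(1/\nu)=\frac{Kh^3z_1}{4\sqrt\nu}+O(1/\nu).\qquad∎$$
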